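\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\simi}{sim}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bY}{\boldsymbol Y}

\title{Identifying Unions of Rectangular Signals in Gaussian Noise:\\ Orientation Separates Identification from Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single axis-parallel rectangle in Gaussian noise can be identified as soon as it can be detected. We ask whether this remains true for a union of arbitrarily many, possibly overlapping rectangles, each of which is detectable by itself. For axis-parallel rectangles it does, in every dimension, and the sharp boundary is attained adaptively in nearly linear time. Our main result is that for rectangles of arbitrary orientation it fails by an almost polynomial factor. Suppose that the rectangles lie in an $n\times n$ image, have aspect ratio $n^{\beta}$, and have signal-to-noise ratio $\theta$ each. Every one of them is detectable when $\theta\ge C\sqrt{\log n}$, but no procedure identifies their union unless $\theta\ge\exp((\log n)^{1-o(1)})$. For every polylogarithmic $\theta\ge C\sqrt{\log n}$, the minimax correlation between the estimated and the true support is $(\log n)^{-1/4+o(1)}$. The obstructions are quantitative Nikodym sets.
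\end{abstract}

\section{Introduction}

Scan statistics are used to find regions of elevated mean, such as disease clusters on a map or filaments in an image. Detection asks whether such a region exists, and identification asks for the region itself. Detection boundaries are known for intervals and axis-parallel rectangles \cite{CW,Wal} and for line segments and rectangles of arbitrary orientation \cite{ADH}. For identification, Jeng, Cai and Li \cite{JCL} treated short intervals. Kou \cite{Kou} proved that an interval or an axis-parallel rectangle can be identified exactly when it can be detected. That paper allows polylogarithmically many well separated signals and leaves polynomially many as an open problem. Kou and Walther \cite{KW} later found the detection boundary for polynomially many disjoint blocks. When the blocks are single points, identification is sparse variable selection, whose sharp theory is in \cite{BNST,ACR}. Recent work on locating several rectangles \cite{BKM} again assumes that they are axis-parallel and separated.

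Many weak signals can be detected collectively while none of them can be located \cite{KW}. The natural form of Kou's principle for many signals is therefore the following. If every rectangle is strong enough to be detected by itself, can their union be identified? In this paper we answer this question for signals of a common height, with no separation between the rectangles. The answer depends on their orientation.

For axis-parallel rectangles the answer is yes (Theorem \ref{thm:axis}). For thin rectangles of arbitrary orientation it is no. The signal strength needed for identification then rises from order $\sqrt{\log n}$ to $\exp((\log n)^{1-o(1)})$ (Theorem \ref{thm:main}). At polylogarithmic signal strengths even a nonvanishing correlation with the support is out of reach, and we find the exponent at which the best correlation decays (Theorem \ref{thm:fourth}). These lower bounds hold for all procedures, whatever their running time.

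The two cases differ in the same way as they do in the theory of differentiation of integrals. Axis-parallel rectangles satisfy an estimate of Solyanik \cite{Sol,HP}. For arbitrary directions, Nikodym \cite{Nik} constructed a null set containing a punctured segment through almost every point of a square. Neighborhoods of truncated Nikodym sets are studied in \cite{Alt}, and arithmetic constructions of Nikodym sets over finite fields in \cite{HPVZ}. We need bounds that are uniform in both the width of the segments and the size of the puncture, and we prove them in full. Theorem \ref{thm:fourth} builds on C\'ordoba's $L^2$ argument \cite{Cor} and on Perron trees in a form close to that of \cite{Kei}. Theorem \ref{thm:main} needs a different construction, which uses Riesz products and Behrend's spheres \cite{Beh}.

Section \ref{sec:axis} treats axis-parallel rectangles. Section \ref{sec:tilt} contains the main results, on tilted rectangles. Section \ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

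We close this section with some notation. We write $|A|$ for the cardinality of a finite set and for the length of a subset of $\R$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except in connection with Theorem \ref{thm:axis}, where they may depend on $d$ and $\kappa$. We write $u\asymp v$ if $cv\le u\le Cv$. The standard normal distribution function is $\Phi$, and $e(t)=\exp(2\pi \mathrm{i}t)$.

\section{Identification for unions of axis-parallel rectangles}\label{sec:axis}

Let $N=n^d$ with $d$ fixed. We observe
\begin{equation}\label{eq:model}
Y_i=\mu\mathbf 1_S(i)+Z_i,\qquad i\in\{1,\dots,n\}^d,
\end{equation}
where the $Z_i$ are i.i.d.\ standard normal, $\mu>0$, and the support $S$ is unknown. Put
\[
\bY(A)=\frac{\sum_{i\in A}Y_i}{\sqrt{|A|}},\qquad \simi(A,S)=\frac{|A\cap S|}{\sqrt{|A||S|}},
\]
with $0/0=0$. The loss $1-\simi$ is the one used in \cite{Kou}. We apply it to the whole support, because a union does not determine the rectangles that form it.

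\begin{defn}
A procedure $\hat S$ is consistent at level $\alpha$ over a class of supports if $P(\hat S\ne\emptyset)\le\alpha$ when $S=\emptyset$, and $E\simi(\hat S,S)\to1$ uniformly over the class.
\end{defn}

A \emph{box} is a product of $d$ integer intervals. Let $\ell=\lceil\log N\rceil$ and $\eps=\ell^{-1/3}$. Following \cite{Wal,Kou}, we scan an approximation set $\mathcal I_{app}$. It consists of the boxes in the grid whose sides all have the form $(i2^j,i'2^j]$ with $j\ge0$ and $i'-i\le4\ell$. Every box $I$ contains a member of $\mathcal I_{app}$ of size at least $(1-d/\ell)|I|$, and every point lies in at most $\ell^{C}$ members.

The procedure $\mathcal P_n$ first splits the data by adding noise, as in \cite{RY}. With an auxiliary standard normal array $W$, the arrays
\[
Y'=\frac{Y+\eps W}{\sqrt{1+\eps^2}},\qquad Y''=\frac{\eps Y-W}{\sqrt{1+\eps^2}}
\]
are independent and have unit variances. The candidates are the set $\{i:Y_i'\ge\ell/2\}$ and the sets
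\[
S(t,h)=\bigcup\big\{I\in\mathcal I_{app}:\ \bY'(I)\ge\max(t,h\sqrt{|I|})\big\},
\]
where $t=1,\dots,\ell$ and $h=\ell(1-\eps)^j\ge1/N$, $j=0,1,\dots$. Let $J\le\ell^C$ be the length of this list. The procedure returns the nonempty candidate $A$ that maximizes $\bY''(A)$, provided that the maximum exceeds $\Phi^{-1}(1-\alpha/J)$. Otherwise it returns $\emptyset$.

\begin{thm}\label{thm:axis}
Assume Model \eqref{eq:model} and fix $\kappa\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\omega_n\to\infty$. The procedure $\mathcal P_n$ is consistent, uniformly over all $\mu$, $V$ and $S$ such that $S$ is a nonempty union of boxes of size at least $V$, $|S|\le N^{1-\kappa}$, and
\[
\mu\sqrt V\ge\sqrt{2\log\frac{eN}{|S|}}+\omega_n .
\]
It can be computed in $O(N\log^CN)$ time.
\item[(ii)] Let $V$ be the size of a box in the grid and let $s\le N^{1-\kappa}$ be a multiple of $V$. If $\mu\sqrt V\le\sqrt{2\log(eN/s)}+\omega$ for a constant $\omega$, then every procedure has $E\simi(\hat S,S)\le\sqrt{\Phi(\omega)}+o(1)$ for some union $S$ of boxes of size $V$ with $|S|=s$.
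\end{enumerate}
\end{thm}

For one box this is the boundary of \cite{Kou}, and for $V=1$ it is the boundary of \cite{BNST,ACR}. Overlaps and arbitrary aspect ratios cost nothing, and the boundary decreases as boxes are added.

\section{Identification for unions of tilted rectangles}\label{sec:tilt}

Now let $d=2$ and $6\le b\le a\le n/10$. Let $\mathcal T$ be the family of closed $a\times b$ rectangles in $[1,n]^2$, with any position and orientation. We identify a rectangle $T$ with the set of pixels in it, so that $ab/2\le|T|\le2ab$. The support $S$ is now any nonempty union of members of $\mathcal T$. Put
\[
\theta=\mu\sqrt{ab},\qquad L=\log_2\frac ab,\qquad \rho(\theta)=\sup_{\hat S}\inf_S E\simi(\hat S,S).
\]
The supremum is over all randomized procedures, and they may use $\mu$, $a$ and $b$. Consistency requires $\rho(\theta)\to1$.

Half-planes cut out at most $n^4$ subsets of the grid, so $\mathcal T$ contains at most $n^{16}$ pixel sets. Hence, with probability at least $1-2n^{-2}$,
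\begin{equation}\label{eq:event}
\Big|\sum_{i\in T}Z_i\Big|\le6\sqrt{|T|\log n}\qquad\text{for all }T\in\mathcal T.
\end{equation}
It follows that for $\theta\ge17\sqrt{\log n}$ the scan flags every rectangle contained in $S$. It also follows that the maximizer of $\bY(T)$ identifies a single tilted rectangle when $\theta/\sqrt{\log n}\to\infty$. Unions behave very differently.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, if $L\ge C$ and
\[
\log\theta\le L\exp\big(-C\sqrt{\log L}\big),
\]
then $\rho(\theta)\le1-c$. In particular, no procedure is consistent.
\end{thm}

Suppose that $a/b=n^\beta$ with fixed $\beta\in(0,1)$. Thresholding single pixels recovers $S$ exactly, with probability tending to one, when $\theta\ge n\sqrt{\log n}$. So the critical signal strength $\theta^*$ for identification satisfies
\[
\log\theta^*=(\log n)^{1-o(1)},
\]
while for axis-parallel rectangles Theorem \ref{thm:axis} gives $\log\theta^*=(\frac12+o(1))\log\log n$.

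The next theorem describes how much of the support can be recovered at moderate signal strengths.

\begin{thm}\label{thm:fourth}
There are absolute constants $c,C>0$ such that, if $L\ge C$ and $\theta\ge C\sqrt{\log n}$, then
\[
c\min\Big\{1,\frac{\log(\theta/\sqrt{\log n})}{L}\Big\}^{1/4}\le\rho(\theta)\le C\Big(\frac{\log^2\theta}{L}\Big)^{1/4}.
\]
\end{thm}

For $a/b=n^\beta$ this gives
\[
\rho(\theta)=(\log n)^{-1/4+o(1)}\qquad\text{whenever } C\sqrt{\log n}\le\theta\le\exp\big((\log n)^{o(1)}\big).
\]
Moreover, $\rho(\theta)\to0$ as long as $\log\theta=o(\sqrt{\log n})$.

\begin{rem}
1) All three theorems turn on the same point. If the other rectangles cover all but a fraction $\theta^{-2}$ of a given rectangle, the data cannot tell whether its uncovered tip is present. For boxes, such tips form a negligible part of the support. For tilted rectangles they can form a fixed fraction of it (Theorem \ref{thm:main}) or nearly all of it (Theorem \ref{thm:fourth}).

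2) The procedure behind the lower estimate of $\rho$ computes an inner and an outer approximation of $S$. A maximal inequality bounds the ratio of their sizes, and the better of the two approximations loses only the fourth root of this ratio.
\end{rem}

\section{Discussion}\label{sec:disc}

Our results leave two gaps. First, Theorem \ref{thm:main} determines $\log\log\theta^*$ to first order, but it does not decide whether $\theta^*$ is a power of $n$ or is $n^{o(1)}$. Its constant $c$ is also very small. Second, the two sides of Theorem \ref{thm:fourth} differ in the power of $\log\theta$. Hence the strength at which a nonvanishing correlation first becomes possible is only located between $\exp(o(\sqrt{\log n}))$ and an arbitrarily small power of $n$.

We have assumed a common height $\mu$. The impossibility results persist when the heights may differ, since the class of signals is then larger. We do not know the sharp boundary for overlapping boxes of different heights.

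\section*{Appendix}

\subsection*{A.1 Proofs for Section \ref{sec:axis}}

The following lemma is a discrete form of Solyanik's estimate \cite{Sol,HP}.

\begin{lem}\label{lem:sol}
Let $E\subset\Z^d$ be finite and $0<\gamma\le1/2$. The union of $E$ and all boxes $I$ with $|I\setminus E|\le\gamma^d|I|$ has at most $(1+4\gamma)^d|E|$ points.
\end{lem}

\begin{proof}
Let $E_0=E$. Obtain $E_j$ by adding to $E_{j-1}$ all segments in direction $j$ that have at most a fraction $\gamma$ outside $E_{j-1}$. On each line, a subfamily of these segments has the same union and covers no point more than twice. So $|E_j|\le(1+\frac{2\gamma}{1-\gamma})|E_{j-1}|\le(1+4\gamma)|E_{j-1}|$. By induction and Markov's inequality, for $j\ge1$ every slice of $I$ obtained by fixing the first $j$ coordinates has a fraction less than $\gamma^{d-j}$ outside $E_j$. Taking $j=d$ gives $I\subset E_d$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:axis}:}
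\begin{proof}
(i) The level follows from Boole's inequality, conditionally on $Y'$. All box sums and unions can be computed with cumulative sums, which gives the running time.

Put $s=|S|$, $t_0=\sqrt{2\log(eN/s)}\asymp\sqrt\ell$ and $\mu'=\mu/\sqrt{1+\eps^2}$. Given $Y'$, the statistic $\bY''(A)$ is normal with variance one and mean $\eps\mu'\sqrt s\,\simi(A,S)$. We have $\eps\mu'\sqrt s\ge c\ell^{1/6}$, whereas the threshold and the largest noise term are $O_p(\sqrt{\log\ell})$. It therefore suffices to find one candidate with similarity $1-o_p(1)$.

If $\mu'\ge\ell$, the first candidate equals $S$ with probability tending to one. Otherwise take $t\in[t_0+1,t_0+2)$ and $h\in[(1-2\eps)\mu',(1-\eps)\mu']$ from the list.

Replace each box forming $S$ by its inner approximation $I\in\mathcal I_{app}$. By Lemma \ref{lem:sol}, these approximations cover $(1-o(1))s$ points. The mean of $\bY'(I)$ is $\mu'\sqrt{|I|}\ge(1-C\eps^2)(t_0+\omega_n)$. It exceeds both $t$ and $h\sqrt{|I|}$ by amounts that tend to infinity. Hence $E|S\setminus S(t,h)|=o(s)$.

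Now let $I\in\mathcal I_{app}$ have a fraction $f$ of its points in $S$. If $f\le1-3\eps$, then $I$ is selected only if its standardized noise exceeds $t(1-f/(1-2\eps))$. There are three cases.
\begin{itemize}
\item The boxes with $f\le1/\ell$ have total size at most $\ell^CN$. Each is selected with probability at most $\exp(-t^2(1-2/\ell)^2/2)\le Ce^{-t_0}s/N$.
\item The boxes with $1/\ell<f\le1-3\eps$ have total size at most $\ell^Cs$. Each is selected with probability at most $\exp(-\eps^2t^2/2)\le\exp(-c\ell^{1/3})$.
\item The boxes with $f>1-3\eps$ cover $o(s)$ points outside $S$, by Lemma \ref{lem:sol}.
\end{itemize}
Thus $E|S(t,h)\setminus S|=o(s)$, which proves (i).

(ii) The grid contains $s/V$ groups of $M=\lfloor N/(2^ds)\rfloor$ boxes of size $V$, all disjoint. Let $S$ consist of one uniformly and independently chosen box from each group, and let $\pi_i=P(i\in S\mid Y)$. By the Cauchy--Schwarz inequality, $E\simi(\hat S,S)\le(E\sum_i\pi_i^2/s)^{1/2}$. The quantity $E\sum_i\pi_i^2/s$ is at most the expected largest posterior probability in a group. This equals the probability that the true box has the largest sum in its group. The maximum of $M-1$ standard normals is $t_0+o_p(1)$, so that probability is at most $\Phi(\omega)+o(1)$.
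\end{proof}

\subsection*{A.2 Proofs for Section \ref{sec:tilt}: inconsistency}

We will split a set of columns into classes and give each class a family of strips. The strips of a class cover its own columns almost uniformly, and they occupy very little of the columns of other classes. Classes are defined by binary digits of the column. When enough digits have been used, each class lies in a very short interval, and the parts of the strips over that interval are the hidden tips.

For $x\in[0,1)$ and $h\in\Z$ let $d_h(x)=\lfloor2^{h+1}x\rfloor\bmod2$, so that $d_h(x)=0$ for $h<0$. We say that $x$ and $x'$ \emph{agree on} $G\subset\Z$ if $d_h(x)=d_h(x')$ for all $h\in G$. If they agree on $\{h,\dots,h+R-1\}$, then $2^h(x-x')$ is within $2^{-R}$ of an integer.

Fix a large Fibonacci number $m$. Let $G\subset\Z$ contain all negative integers, let $0<\eps<1$, and put $R=\lceil\log^4(1/\eps)\rceil$. An \emph{$\eps$-move} replaces $G$ by $G\cup H$. Here $H$ is a set of at most $1/\eps$ integers in $[0,2m]\setminus G$ for which there are integers $p_\nu\in[0,6m]$ and $q_\nu\le0$, indexed by $\nu=(h,i)\in H\times\{1,\dots,R\}$, with
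\begin{equation}\label{eq:move}
p_\nu+q_\nu=h,\qquad p_\nu+q_{\nu'}+\{0,\dots,R-1\}\subset G\quad\text{for }\nu\ne\nu'.
\end{equation}
We call $x$ \emph{regular} for the move if $2^hx$ has distance at least $\eps^2$ from $\frac12\Z$ for every $h\in H$.

We use two lemmas, whose proofs follow that of the theorem. The first shows that a move can be carried out with lines. The second shows that few moves suffice.

\begin{lem}\label{lem:line}
Let $\eps$ be smaller than an absolute constant. For every $\eps$-move there is a $1$-periodic set $P\subset\R$ with $|P\cap[0,1]|\le\eps^4$ and the following property. For every regular $x_0$ there is a random affine function $f$, with $|f|\le2\eps^{-8}$ on $[0,1]$, such that for all regular $x$ agreeing with $x_0$ on $G$:
\begin{enumerate}
\item[(i)] if $x$ agrees with $x_0$ on $H$, then $f(x)\bmod1$ is within total variation distance $2\eps$ of the uniform law;
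\item[(ii)] otherwise $[f(x),f(x)+\eps2^{-6m}]\subset P$ for every realization of $f$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:moves}
For every $\eps_0>0$ there is $C_0$ such that the following holds for all large Fibonacci numbers $m$. There is a set $G_0$, consisting of the negative integers and at most $C_0$ other integers, from which at most $\exp(C\sqrt{\log m})$ moves lead to a set containing $[0,m/2]\cap\Z$. The parameters $\eps$ of these moves are nonincreasing, are at least $m^{-3}$, and sum to at most $\eps_0$.
\end{lem}

\subsubsection*{Proof of Theorem \ref{thm:main}:}
\begin{proof}
Let $\eps_0$ be a small absolute constant. Let $m$ be the largest Fibonacci number with $7m\exp(C\sqrt{\log m})\le L-10$, where $C$ is the constant in Lemma \ref{lem:moves}. Then $m\ge L\exp(-C'\sqrt{\log L})$, so it suffices to treat $\theta\le2^{m/4}$. Take the moves of Lemma \ref{lem:moves}. We divide all lengths by $a$. The rectangles then have length $1$ and width $\delta=2^{-L}$, and the columns are the numbers $x=i/a\in[0,1)$.

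\emph{Step 1: columns.} For one $h$ in an $\eps$-move, the irregular points form a periodic union of intervals, of density $4\eps^2$. These intervals are longer than $1/a$, so they contain at most $C\eps^2a$ columns. Thus at most $C\eps_0a\le a/2$ columns are irregular for some move. By the pigeonhole principle, there is a set $E$ of at least $2^{-C_0-1}a$ columns that are regular for all moves and agree on $G_0$.

\emph{Step 2: strips.} At any time, split $E$ into \emph{classes} of columns that agree on the current $G$. Each class carries a list of strips
\[
\{(x,y):0\le x\le1,\ g(x)\le y\le g(x)+w\}\subset[0,1]^2,
\]
with $g$ affine and a common width $w$. For $x\in E$, choose a strip of the class of $x$ uniformly and then a uniform point of its slice at $x$. Let $\Delta(x)$ be the total variation distance between the law of this point and the uniform law on $[0,1]$. Let $Q(x)$ be the union of the slices at $x$ of the strips of all other classes. Initially there is one class, its only strip is $[0,1]^2$, $\Delta=0$ and $Q=\emptyset$.

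Consider an $\eps$-move, and suppose that every list has at most $2/(\eps^2w)$ strips. For each new class take a column $x_0$ in it and the function $f$ of Lemma \ref{lem:line}. Let $n_1=\lceil\eps^{-9}\rceil$ and form the random line
\[
g'=g+\frac w{n_1}(j+f).
\]
Here $g$ is the lower edge of a uniformly chosen strip of the parent class, $j$ is a uniform integer in $[3\eps^{-8},n_1-3\eps^{-8}]$, and $g,j,f$ are independent. The strip of width $w'=\eps2^{-6m}w/n_1\ge2^{-7m}w$ above $g'$ lies in the parent strip. We give the new class $\lceil1/(\eps^2w')\rceil$ independent copies of this strip. The bound on the lists persists because the parameters are nonincreasing.

Let $x$ be in the new class. Given $f$, the integer $j+\lfloor f(x)\rfloor$ is uniform on a fraction $1-O(\eps)$ of $\{0,\dots,n_1-1\}$. By Lemma \ref{lem:line}(i), the law of $g'(x)$ is therefore within $\Delta(x)+C\eps$ of the uniform law on $[0,1]$. Thickening by $w'\le\eps$ adds at most $\eps$. The average of the uniform densities on the sampled slices has, at each point, variance at most $\eps^2$ times its mean. Its expected $L^1$ distance from its mean is thus at most $\eps$. So we can fix the sample in such a way that the average of $\Delta$ over $E$ increases by at most $C\eps$.

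Next fix $x\in E$. Strips descending from classes other than the parent class of $x$ stay in the old $Q(x)$. By Lemma \ref{lem:line}(ii), strips of the other new classes with the same parent meet column $x$ inside the sets $g(x)+(w/n_1)(P\cap[0,n_1])$, where $g$ runs over the parent's list. Hence $|Q(x)|$ increases by at most $2\eps^{-2}\eps^4\le\eps$.

After the last move, $w\ge2^{10}\delta$, every class has diameter at most $2^{-m/2}$, and
\begin{equation}\label{eq:inv}
\frac1{|E|}\sum_{x\in E}\big(\Delta(x)+|Q(x)|\big)\le C\eps_0\le\frac1{10}.
\end{equation}

\emph{Step 3: rectangles.} For each class draw $\lfloor1/(10\delta)\rfloor$ independent axes $g$. To draw one, choose a strip of the class uniformly, and then a uniform parallel line in it at vertical distance at least $\delta$ from both edges. Let $T_g$ and $T'_g$ be the rectangles with axis on $g$ that run to the right and start, respectively, $\delta$ before the first column and $\delta$ after the last column of the class. All slopes are at most $1$ in absolute value, so both rectangles lie within vertical distance $\delta$ of $g$. For $x$ in the class, $T_g$ contains the vertical segment of length $\delta$ centered at $(x,g(x))$, and $T'_g$ misses column $x$.

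Call a point of this segment \emph{private} if it lies in none of the rectangles other than $T_g$. A uniform point of the segment has law within $\Delta(x)+3\delta/w$ of the uniform law, and it is independent of the other axes. It is private unless it falls in $Q(x)$ or within $\delta$ of another axis of the same class. These sets have total length at most $|Q(x)|+1/5$. By \eqref{eq:inv}, at least half of the total length of all the segments is private in expectation. We can therefore fix the axes so that the private length, summed over the columns of $E$, is at least $c|E|$. Now scale back by $a$ and move the configuration to the middle of the grid. Averaging over a vertical shift by a fraction of a pixel, we find a position with at least $ca^2$ private pixels.

\emph{Step 4: the prior.} Let $\xi_g$ be independent fair bits and let
\[
S=\bigcup_gT'_g\ \cup\bigcup_{g:\,\xi_g=1}T_g .
\]
Changing one bit changes the mean vector by a squared norm of at most
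\[
\mu^2|T_g\setminus T'_g|\le C\theta^22^{-m/2}\le C.
\]
So even when all other bits are known, every test of $\xi_g$ errs with probability at least $c$. A private pixel of $T_g$ belongs to $S$ exactly when $\xi_g=1$. Hence the number $X$ of private pixels misclassified by $\hat S$ satisfies $EX\ge ca^2$. We have $\max(|\hat S|,|S|)\ge|\hat S\cap S|+X/2$, and $X$ and $|S|$ are at most $Ca^2$. Therefore
\[
\simi(\hat S,S)^2\le\frac{|\hat S\cap S|}{\max(|\hat S|,|S|)}\le\frac{|S|}{|S|+X/2}\le1-\frac{cX}{a^2}.
\]
Taking expectations completes the proof.
\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:line}:}
\begin{proof}
There are at most $\eps^{-2}$ indices $\nu$. The numbers $p_\nu$ differ pairwise by at least $R$. Indeed, if $\nu\ne\nu'$ and $0\le p_\nu-p_{\nu'}<R$, then \eqref{eq:move} would put $p_\nu+q_\nu=(p_{\nu'}+q_\nu)+(p_\nu-p_{\nu'})$ in $G$. Consequently, for trigonometric polynomials $U_\nu$ of degree at most $2$,
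\begin{equation}\label{eq:riesz}
\int_0^1\prod_\nu U_\nu(2^{p_\nu}y)\,dy=\prod_\nu\int_0^1U_\nu(y)\,dy .
\end{equation}

For $h\in H$ let $J_h$ be the one of the arcs $[0,\frac12)$ and $[\frac12,1)$ of $\R/\Z$ that does not contain $2^hx_0$. Let $\psi_h$ be $\gamma$ times the Fej\'er mean of $\mathbf 1_{J_h}$ of degree $\lfloor\eps^{-6}\rfloor$, where $\gamma=c/\log(1/\eps)$. For small $c$, the Fourier coefficients of $\psi_h$ have absolute sum at most $1$. At distance at least $\eps^2$ from $\frac12\Z$, the tail bound for the Fej\'er kernel gives
\begin{equation}\label{eq:fejer}
|\psi_h-\gamma\mathbf 1_{J_h}|\le C\eps^4 .
\end{equation}
Sample frequencies with probabilities proportional to the absolute values of the coefficients. This gives independent pairs $(\sigma_\nu,z_\nu)\in\Z\times\mathbb C$ with $|\sigma_\nu|\le\eps^{-6}$, $|z_\nu|\le1$ and
\[
E\,z_\nu e(-\sigma_\nu t)=\psi_h(t)\qquad\text{for }\nu=(h,i)\text{ and all }t.
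\]
Put
\[
f(x)=y_0+x\sum_\nu\sigma_\nu2^{q_\nu},\qquad \Theta_\nu=2^{p_\nu}y_0+x_0\sum_{\nu'\ne\nu}\sigma_{\nu'}2^{p_\nu+q_{\nu'}} .
\]
Given the pairs, let $y_0\in[0,1)$ have density $\prod_\nu(1+\operatorname{Re}z_\nu e(\Theta_\nu))$. This Riesz product is a probability density by \eqref{eq:riesz}. Clearly $|f|\le2\eps^{-8}$. If $x$ agrees with $x_0$ on $G$, then \eqref{eq:move} gives
\begin{equation}\label{eq:phase}
2^{p_\nu}f(x)\equiv\Theta_\nu+\sigma_\nu2^hx+r_\nu\pmod1,\qquad|r_\nu|\le\eps^{-8}2^{-R}\le\eps^4,
\end{equation}
where $r_\nu$ does not depend on $y_0$.

Given the pairs, the density of $f(x)\bmod1$ is therefore
\[
\prod_\nu\big(1+\operatorname{Re}z_\nu e(2^{p_\nu}y-\sigma_\nu2^hx-r_\nu)\big).
\]
By telescoping and \eqref{eq:riesz}, the $L^1$ distance between two such products is at most the sum of the absolute differences of their coefficients. Deleting the $r_\nu$ thus costs $C\eps^2$. Averaging over the pairs then gives $\prod_\nu(1+\psi_h(2^hx)\cos(2\pi2^{p_\nu}y))$. In case (i), this is within $C\eps^2$ of $1$ in $L^1$, by \eqref{eq:fejer}.

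For (ii), let $X_\nu(t)=\cos2\pi(\Theta_\nu+\sigma_\nu t)$. By \eqref{eq:riesz}, $EX_\nu(t)=\psi_h(t)/2$, and the expectation of a product of distinct $X_\nu(t)$ is the product of their expectations. Since $e^{-\lambda X}\le\cosh\lambda-X\sinh\lambda$ for $|X|\le1$, the usual proof of Hoeffding's inequality applies. For $t\in J_h$ at distance at least $\eps^2$ from its ends, it gives
\[
P\Big(\frac1R\sum_{i=1}^RX_{(h,i)}(t)\le\frac\gamma4\Big)\le\exp(-c\gamma^2R)\le\exp(-c\log^2(1/\eps)).
\]
Each $X_\nu$ has Lipschitz constant at most $2\pi\eps^{-6}$. Take a union bound over $h\in H$ and an $\eps^7$-net of values $t$. With probability at least $1-\eps$, the average exceeds $\gamma/5$ for all $h$ and all such $t$. We condition $f$ on this event, which changes its law by at most $\eps$. So (i) holds. Define
\[
P=\Big\{y:\ \frac1R\sum_{i=1}^R\cos(2\pi2^{p_{(h,i)}}y)\ge\frac\gamma6\text{ for some }h\in H\Big\}.
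\]
In case (ii) we have $2^hx\in J_h$ for some $h$, so the claim follows from \eqref{eq:phase} and $p_\nu\le6m$. The same Hoeffding bound for uniform $y$ shows that $|P\cap[0,1]|\le\eps^{-1}\exp(-c\gamma^2R)\le\eps^4$.
\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:moves}:}
\begin{proof}
Write $m=F_J$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers, and consider the lattice
\[
\Lambda=\{(u,v,h)\in\Z^3:\ h\equiv F_{J+1}u+v\pmod m\}.
\]
We call $h$ the \emph{depth} of a point, and we call the point \emph{good} if its depth lies in the current $G$. Let $A_0$ be a large integer, depending only on $\eps_0$. Let $G_0$ consist of the negative integers and the depths $h\le m$ of the points with $u^2+v^2\le A_0^2$. It has at most $2(2A_0+1)^2$ nonnegative elements.

We work in stages $A=A_0,2A_0,4A_0,\dots$, as long as $A\le m$. Stage $A$ uses $\eps=A^{-3}$, so $R\asymp\log^4A$.

\emph{Claim.} Suppose that all points with $u^2+v^2\le A^2$ and $h\le\bar zm$ are good, where $1/2\le\bar z\le1$. Then after at most $\exp(C\sqrt{\log A})$ moves, all points with $u^2+v^2\le4A^2$ and $h\le(\bar z-4/R)m$ are good.

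The claim implies the lemma. For large $A_0$, the numbers $4/R$ sum to at most $1/2$ over all stages, and the parameters of all moves sum to at most $\eps_0$. After the last stage, the points $(0,h,h)$ with $0\le h\le m/2$ are good.

To prove the claim, measure distances in the coordinates $(u/A,v/A,h/m)$. The vector $\mathbf e=(0,1,1)\in\Lambda$ then has length at most $2/A$. The identity $F_tF_{J+1}-F_{t+1}F_J=(-1)^{t+1}F_{J-t}$ shows that $(F_t,0,(-1)^{t+1}F_{J-t})\in\Lambda$. Take two consecutive indices $t$ with $F_t\asymp\sqrt A$. Since $F_tF_{J-t}\le m$, these two vectors and $\mathbf e$ are three linearly independent vectors of length at most $CA^{-1/2}$. Hence every point of $\R^3$ is within $CA^{-1/2}$ of $\Lambda$.

\emph{Step 1: filling a cube.} Let $K$ be an axis-parallel cube of side less than $1$, and let $K^+$ be its $A^{-1/2}$-neighborhood. Assume that $h\le2m$ on $K^+$. Suppose that $\mathbf k\in\Lambda$ has depth $k$ with $|k|\le m/R$ and that
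\begin{equation}\label{eq:help}
\text{all lattice points of }K^++i\mathbf k\text{ are good for }0<|i|<R.
\end{equation}
We show that $\exp(C\sqrt{\log A})$ moves make all points of $\Lambda\cap K$ good.

A point of $\Lambda\cap K$ is determined by $(u,v)$. So some affine function $\iota$ maps $\Lambda\cap K$ injectively into the integers of $[0,4A^2]$. Write $\iota$ with $\lceil\sqrt{\log A}\rceil$ digits in a base of size $\exp(O(\sqrt{\log A}))$. Following Behrend, color a point by the sum of squares of its digits, the parities of its digits, and its coset modulo $2\Lambda$. There are $n_2\le\exp(C\sqrt{\log A})$ colors. Number them $1,\dots,n_2$ in nondecreasing order of the sum of squares. The midpoint of two distinct points of one color lies in $\Lambda\cap K$, and its digits are the averages of their digits. By strict convexity it has an earlier color.

For $l=1,\dots,n_2$ in turn, we make $\mathbf y+j\mathbf e$ good for all $\mathbf y$ of color $l$ and all $0\le j\le(n_2-l)R$. We use one move for each pair $(l,j)$. Let $H$ be the set of depths of those points $\mathbf y+j\mathbf e$ that are not yet good, and choose one $\mathbf y$ for each depth. Then $|H|\le A^3$. For $\nu=(h,i)$ put
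\[
p_\nu=\lfloor h/2\rfloor+ik+3m,\qquad q_\nu=\lceil h/2\rceil-ik-3m .
\]
All $h\in H$ have the same parity. So for $\nu'=(h',i')$ and $0\le j'<R$, the number $p_\nu+q_{\nu'}+j'$ is the depth of the lattice point
\[
\tfrac12(\mathbf y+\mathbf y')+(j+j')\mathbf e+(i-i')\mathbf k .
\]
If $i\ne i'$, this point is good by \eqref{eq:help}, because $2n_2R/A\le A^{-1/2}$. If $i=i'$ and $h\ne h'$, it is good because the midpoint has color at most $l-1$ and $j+j'\le(n_2-l+1)R$. Thus \eqref{eq:move} holds. We have used at most $n_2^2R$ moves.

\emph{Step 2: enlarging the good region.} Put $r=\sqrt{u^2+v^2}/A$, $z=h/m$, $s=R^{-7}$ and
\[
\phi=z+\frac1R\Big(r-\frac1r\Big).
\]
We show, for $t=0,s,2s,\dots$ up to the first value exceeding $\bar z-2/R$, that all lattice points with $r\ge1/2$ and $\phi<t$ can be made good. Among these points, those with $r\le1$ have $z\le\bar z$ and are good by assumption. Those with $z<0$ are always good. This settles $t=0$.

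To pass from $t$ to $t+s$ we must treat the points with $r>1$, $z\ge0$ and $t\le\phi<t+s$. They satisfy $r\le R+1$ and $z\le1$, so at most $R^C$ cubes of side $s$ cover them. Let $K$ be such a cube, and let $\mathbf y_0\in K$ be one of these points, with radius $r_0$. Let $\zeta$ be the vector whose first two components form the outward radial unit vector at $\mathbf y_0$ and whose third component is $-(1+r_0^{-2})/R$. For $1/(4R)\le|\lambda|\le1/4$,
\[
\phi(\mathbf y_0+\lambda\zeta)-\phi(\mathbf y_0)=-\frac{\lambda^2}{R\,r_0^2(r_0+\lambda)}\le-cR^{-6}.
\]
Choose $\mathbf k\in\Lambda$ within $CA^{-1/2}$ of $\zeta/(4R)$. Its depth is at most $m/R$ in absolute value. For $0<|i|<R$, the set $K^++i\mathbf k$ lies within $C(s+RA^{-1/2})\le CR^{-7}$ of $\mathbf y_0+i\zeta/(4R)$. The gradient of $\phi$ is bounded on $\{r\ge1/2\}$. So for large $A_0$, this set lies in $\{r\ge1/2,\ \phi<t\}$. Hence \eqref{eq:help} holds, and Step 1 fills $K$.

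In total we fill at most $R^C$ cubes. Points with $1\le r\le2$ and $z\le\bar z-4/R$ have $\phi<\bar z-2/R$, so the claim follows.
\end{proof}

\subsection*{A.3 Proofs for Section \ref{sec:tilt}: the minimax similarity}

The first lemma takes the place of Lemma \ref{lem:sol}. For $k=1$ it is a form of C\'ordoba's bound \cite{Cor}. The gain of a factor $k$ comes from averaging over $k$ lengths.

\begin{lem}\label{lem:halo}
There is an absolute $c_0>0$ with the following property. Let $1\le k\le L$, let $Q$ be a set of pixels, and let $U$ be a union of rectangles $T\in\mathcal T$ with $|T\setminus Q|\le c_02^{-k}ab$. Then $|U|\le C(L/k)|Q|$.
\end{lem}

\begin{proof}
Put $h=2^{-k}a\ge b$. For each pixel $z\in U$ choose one of the rectangles $T_z\ni z$, and define on pixels
\[
K_z(y)=\frac{\mathbf 1_{T_z}(y)}{b(|y-z|+h)} .
\]
For $2b\le t\le2a$, the number of pixels of $T_z$ within distance $t$ of $z$ is $\asymp bt$. So $\sum_yK_z(y)\asymp k$, and the pixels outside $Q$ contribute at most $c_0$ to this sum. For small $c_0$, the Cauchy--Schwarz inequality gives
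\[
(ck|U|)^2\le|Q|\sum_{z,z'\in U}\sum_yK_z(y)K_{z'}(y).
\]
By symmetry we may keep only the terms with $|y-z|\ge|y-z'|$, at the cost of a factor $2$. For these terms $|z-z'|\le3a$ and $K_z(y)\le2/(b(|u|+h))$, where $u$ is the component of $z'-z$ along $T_z$.

Let $v$ be the distance from $z'$ to the axis of $T_z$, and consider the sum of $K_{z'}$ over $T_z$. It is always at most $Ck$. Suppose that $v>4b$ and that the rectangles meet, at angle $\varphi$. Their intersection has at most $Cb^2/\sin\varphi$ pixels, all at distance at least $v/(2\sin\varphi)$ from $z'$. The sum is then at most $Cb/v$. For fixed $z$, the total over $z'$ and $y$ is therefore at most
\[
\sum_{z':\,v\le4b}\frac{Ck}{b(|u|+h)}+\sum_{z':\,v>4b}\frac C{v(|u|+h)}\le Ck^2+CkL\le CkL.
\]
Hence $k^2|U|^2\le CkL|Q||U|$.
\end{proof}

The second lemma collects properties of Perron trees. For an integer $r\ge2$, let $\tau_j=(r-j)/(2r)$ (type I) or $\tau_j=j/(2r)$ (type II). Put
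\[
u_j(x)=1-\tau_jx,\qquad g_\omega(x)=\sum_{j=1}^r\omega_j2^{-j}u_j(x),\qquad\omega\in\{0,1\}^r.
\]
All these lines have slopes in $[-1/2,0]$.

\begin{lem}\label{lem:perron}
\begin{enumerate}
\item[(i)] For both types and every $M\ge2$, the set of $(x,y)$ with $2-1/r\le x\le M$ and $\min_\omega|y-g_\omega(x)|\le M2^{-r}$ has area at most $C_M/r$, where $C_M$ depends only on $M$.
\item[(ii)] For type I, $[0,1)\times[0,\frac12)$ can be partitioned into convex sets, one inside each strip $\{0\le y-g_\omega(x)<2^{-r}\}$.
\item[(iii)] For type II, $|g_\omega(x)-g_{\omega'}(x)|\ge2^{-r-1}(2-x)$ whenever $\omega\ne\omega'$ and $0\le x\le2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The part with $x\le2$ has bounded slices. For $x\ge2$ we have $|u_j(x)|=x|j-j^*|/(2r)$, where $j^*=r(1-2/x)$ for type I and $j^*=2r/x$ for type II. Let $J=\lfloor j^*\rfloor$. The first $J$ terms of $g_\omega(x)$ take at most $2^J$ values, and the others sum to at most $2^{-J}x/r$ in absolute value. So the slice has length at most $2M/r+2M2^{j^*-r}$. Since $r-j^*\ge r\min(2,x-2)/M$, integration gives (i).

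(ii) For $0\le x<1$ we have $\frac12\le u_0\le\dots\le u_r=1$. Start with the remainder $y$. At step $j$, set $\omega_j=1$ and subtract $2^{-j}u_j(x)$ if the result is nonnegative, and set $\omega_j=0$ otherwise. By induction, the remainder after step $j$ lies in $[0,2^{-j}u_j(x))$. The points with given digits are described by linear inequalities.

(iii) Here $u_0\ge\dots\ge u_r=1-x/2\ge0$. If the digits first differ at $j$, the distance is at least $2^{-j}u_j-\sum_{i>j}2^{-i}u_i\ge2^{-r}u_j\ge2^{-r}u_r$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:fourth}:}
\begin{proof}
\emph{Lower estimate of $\rho$.} Let $\tau=9ab\sqrt{\log n}/\theta$. Accept $T\in\mathcal T$ if $\sum_{i\in T}Y_i\ge\mu(|T|-\tau)$, and let $U$ be the union of the accepted rectangles. Build $Q$ greedily, as in \cite{CF}: start from $\emptyset$, and add an accepted $T$ as long as there is one with $|T\setminus Q|>4\tau$. Return $Q$ or $U$, each with probability $1/2$.

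On the event \eqref{eq:event}, every $T\subset S$ is accepted, and every accepted $T$ has $|T\setminus S|\le2\tau$. So $S\subset U$, and at least half of $Q$ lies in $S$. Lemma \ref{lem:halo} applies with $k=\min\{L,\log_2(c_0\theta/(36\sqrt{\log n}))\}\ge1$. Therefore
\[
\simi(Q,S)\,\simi(U,S)\ge\frac12\sqrt{\frac{|Q|}{|S|}}\sqrt{\frac{|S|}{|U|}}\ge c\sqrt{k/L}.
\]
The average of the two similarities is at least $c(k/L)^{1/4}$, as required.

\emph{Upper estimate of $\rho$.} Let $k=\lceil\log\theta\rceil$ and $r=\lfloor L/(2k+2)\rfloor$. We may assume that $k^2/L$ is smaller than any given constant, since otherwise the bound is trivial. Then $k/r\asymp(\log^2\theta)/L$ is small. We again divide all lengths by $a$.

\emph{Step 1: nested trees.} A \emph{frame} of size $\ell\times w$ is a half-open parallelogram with horizontal extent $\ell$ and two vertical sides of length $w$. Put $B=64$, $\ell_i=B^{-i}$ and $w_i=(2^{1-r}/B)^i$. For $i=0,\dots,k$ we construct nested partitions of $[0,1)^2$ into convex cells. Each cell of level $i$ lies in its own frame of size $\ell_i\times w_i$, and the areas of these frames sum to at most $4$. At level $0$ there is one cell.

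Given level $i$, cut each frame into a $B\times B$ array of subframes and keep those that meet its cell. Enlarging a convex subset of the unit square by $1/B$ in all four coordinate directions adds area at most $5/B$. So the areas of the kept subframes sum to at most $1+20/B\le2$. Identify each kept subframe affinely with $[0,1)\times[0,\frac12)$, and partition its intersection with the cell by Lemma \ref{lem:perron}(ii). The strips in that lemma give the new frames, and their total area is twice that of the subframes. This defines level $i+1$.

At level $k$, cut the frames once more, but keep only the subframes contained in the cell. These subframes are disjoint. Shrinking a convex subset of the unit square by $1/B$ in all four coordinate directions removes area at most $4/B$. So their total area is at least $1-16/B\ge1/2$. Identify each of them with $[0,2)^2$, and take the type II strips $\{0\le y-g_\omega(x)\le2^{-r-1}\}$, extended to the right. We call these the \emph{final strips}, and from now on $x$ denotes this local coordinate. One unit of $x$ has length $\ell=\ell_{k+1}/2$. The final strips have vertical width
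\[
w=2^{-(r+5)k-r-8},\qquad\text{and}\qquad 8b/a\le w\le2^{-r-1}\ell .
\]

\emph{Step 2: the tails are small.} The \emph{tail} of a final strip is its part from $x=2-1/r$ to the global abscissa $3$. We claim that the union of all tails has area at most $Ck/r$.

Fix a final strip. Let $g_i$ be the lower edge of its ancestor frame at level $i$, and let $X_i$ be the left end of that frame. Let $g_{k+1}$ be the lower edge of the strip itself and $X_{k+1}$ the left end of its subframe. The slopes of $g_i$ and $g_{i+1}$ differ by at most $w_i/\ell_i=2^{(1-r)i}$. So all slopes are at most $2$ in absolute value, and the slopes of $g_{k+1}$ and $g_i$ differ by at most $2w_i/\ell_i$.

The strip meets its ancestor frames. Hence for $1\le i\le k$, it stays within $Cw_i$ of $g_i$ over the abscissas $[X_i+2\ell_i,X_i+3\ell_{i-1}]$. There it lies in the set of Lemma \ref{lem:perron}(i) for the tree that produced $g_i$, with an absolute $M$. The same holds for the last tree, from $x=2-1/r$ to the abscissa $X_{k+1}+3\ell_k$. These ranges cover the tail because the $X_i$ are nondecreasing. The sets from the trees of one level have total area at most $C/r$, which proves the claim.

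\emph{Step 3: rectangles.} Scale back by $a$ and move the configuration to the middle of the grid. In each final strip take $\lfloor aw/(4b)\rfloor$ parallel axes $g$, at vertical spacing $4b$ and at distance at least $2b$ from the edges. Let $T_g$ and $T'_g$ be the rectangles with axis on $g$ that run to the right from $x=1/4$ and from $x=2-1/(2r)$, respectively. Put
\[
S_0=\bigcup_gT'_g,\qquad N_g=T_g\setminus T'_g,\qquad V_0=\ell ab .
\]
The unit squares centered at the pixels of $S_0$ lie in the tails, so $|S_0|\le Ca^2k/r$. The number $n_3$ of axes satisfies $n_3\asymp a^2/V_0$ and $n_3\ge2^r$. Each $N_g$ lies in the part $0<x\le2-1/(4r)$ of its subframe. It has at most $CV_0$ pixels, and at least $cV_0$ of them have $x<1$.

For a pixel in one of the final subframes write $\chi=2-x$. By Lemma \ref{lem:perron}(iii), the pixel lies in at most $1+1/\chi\le3/\chi$ of the sets $N_g$. In particular, the parts of the $N_g$ with $x<1$ are disjoint. For every $t>0$, at most $CtV_0$ pixels of $N_g$ have $\chi\le t$. So for any pixel set $A$, the sum of $\chi$ over $A\cap N_g$ is at least $c|A\cap N_g|^2/V_0$. Summing over $g$ gives
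\begin{equation}\label{eq:bessel}
\sum_g|A\cap N_g|^2\le CV_0|A| .
\end{equation}

\emph{Step 4: the prior.} Let $\xi_g$ be independent Bernoulli variables with mean $p=\sqrt{k/r}\le1/2$, and let $S=S_0\cup\bigcup_{g:\,\xi_g=1}T_g$. By Chebyshev's inequality, $|S|\ge cpa^2$ outside an event of probability at most $4/(pn_3)\le C\sqrt p$. For any procedure put $\Gamma_g=|\hat S\cap N_g|/\sqrt{|\hat S|}$. Then
\[
\simi(\hat S,S)\le\frac{\sqrt{|S_0|}+\sum_g\xi_g\Gamma_g}{\sqrt{|S|}} .
\]
Given the other bits, the likelihood ratio of $\xi_g=1$ to $\xi_g=0$ has second moment at most $\exp(\mu^2|N_g|)\le\exp(C\theta^2\ell)\le C$. By the Cauchy--Schwarz inequality,
\[
E\,\xi_g\Gamma_g\le Cp\,E(\Gamma_g^2\mid\xi_g=0)^{1/2}\le Cp\,(E\Gamma_g^2)^{1/2}.
\]
Together with \eqref{eq:bessel}, this gives $E\sum_g\xi_g\Gamma_g\le Cp\sqrt{n_3V_0}\le Cpa$. Therefore
\[
E\simi(\hat S,S)\le C\sqrt{\frac{k}{rp}}+C\sqrt p\le C\Big(\frac kr\Big)^{1/4}\le C\Big(\frac{\log^2\theta}L\Big)^{1/4}.\qedhere
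\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACR} K. Abraham, I. Castillo and E. Roquain. Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52, 2024.
\bibitem{Alt} I. Altaf. On the measure of neighborhoods of Kakeya and truncated Nikodym sets. arXiv:2611.30622, 2026.
\bibitem{ADH} E. Arias-Castro, D. L. Donoho and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{Beh} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Nat. Acad. Sci. USA} 32, 1946.
\bibitem{BKM} S. Bonnerjee, S. Karmakar and G. Michailidis. Fast localization of anomalous patches in spatial data under dependence. arXiv:2603.27546, 2026.
\bibitem{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 2018.
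\bibitem{CW} H. P. Chan and G. Walther. Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23, 2013.
\bibitem{Cor} A. C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.} 99, 1977.
\bibitem{CF} A. C\'ordoba and R. Fefferman. A geometric proof of the strong maximal theorem. \emph{Ann. of Math.} 102, 1975.
\bibitem{HP} P. A. Hagelstein and I. Parissis. Solyanik estimates in harmonic analysis. arXiv:1310.3771, 2013.
\bibitem{HPVZ} Z. Hunter, C. Pohoata, J. Verstraete and S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879, 2026.
\bibitem{JCL} X. J. Jeng, T. T. Cai and H. Li. Optimal sparse segment identification with application in copy number variation analysis. \emph{J. Amer. Statist. Assoc.} 105, 2010.
\bibitem{Kei} U. Keich. On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\R^2$. \emph{Bull. London Math. Soc.} 31, 1999.
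\bibitem{Kou} J. Kou. Identifying the support of rectangular signals in Gaussian noise. arXiv:1703.06226, 2017.
\bibitem{KW} J. Kou and G. Walther. Large-scale inference with block structure. \emph{Ann. Statist.} 50, 2022.
\bibitem{Nik} O. Nikodym. Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles. \emph{Fund. Math.} 10, 1927.
\bibitem{RY} D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. \emph{Biometrika} 110, 2023.
\bibitem{Sol} A. A. Solyanik. On halo functions for differentiation bases. \emph{Math. Notes} 54, 1993.
\bibitem{Wal} G. Walther. Optimal and fast detection of spatial clusters with scan statistics. \emph{Ann. Statist.} 38, 2010.
\end{thebibliography}

\end{document}
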